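\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}

\newcommand{\dKL}{d_{\mathrm{KL}}}
\newcommand{\btheta}{\bm{\theta}}
\newcommand{\W}{\mathrm{W}_{\btheta}}
\newcommand{\hW}{\hat{\mathrm{W}}_{\btheta}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\eps}{\epsilon}
\DeclareMathOperator{\logit}{logit}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem*{source}{Theorem~4.1 of Ariu et al.\ (2021)}
\theoremstyle{definition}
\newtheorem*{remark}{Remark}

\title{Policy Choice beyond the Exponential Rate:\\ Exploration Sampling up to Bounded Remainders}
\author{Claude}
\date{Autonomous unpublished manuscript}

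\begin{document}
\maketitle

\begin{abstract}
We study exploration sampling, an adaptive design for choosing the best of $k$ treatments. Theorem~4.1 of \citet{Ariu} determines its assignment counts, and the logarithm of its posterior weighted policy regret, up to errors $o(M)$, where $M$ is the sample size. We first replace all three statements of that theorem by explicit expansions whose remainders are bounded in mean, at every parameter with a unique best treatment. Central limit theorems and laws of the iterated logarithm follow. We then show that the expected log regret is optimal up to an additive constant among algorithms that assign half of the sample, on average, to the best treatment. Finally, we remove this restriction on the competitor. We find the exact worst-case fraction of the optimal exponent that exploration sampling attains for each $k$, and we show that a tuned version is optimal among all algorithms up to an additive constant.
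\end{abstract}

\section{Introduction}
\citet{Ariu} gives an asymptotic guarantee for exploration sampling, the rule that \citet{Kasy} designed for selecting a policy after several waves of experimentation. By their Theorem~4.1, the assignment shares converge, and the posterior weighted policy regret $\W$ satisfies $-\log\W=\Lambda^*M+o(M)$ after $M$ observations. The exponent $\Lambda^*$ cannot be improved by an algorithm that gives the best treatment a limiting share of one half.

Our aim is to reduce the error in this theorem from $o(M)$ to $O(1)$, in both the performance guarantee and the converse. When all means lie in $(0,1)$, we prove that
\[
-\log\W=\Lambda^*M+(\text{an explicit martingale})+\tfrac12\log M+(\text{a remainder bounded in mean}),
\]
and that every expected assignment count is within a constant of its target. Means equal to $0$ or $1$ are also covered, and change only logarithmic terms. The regret is within a stochastically bounded factor of what could be obtained by reallocating the observations of the suboptimal treatments in hindsight. We also compare exploration sampling, and a tuned version of it, with algorithms whose shares are unrestricted.

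Section~\ref{sec:setting} recalls the model and the earlier theorem. Section~\ref{sec:limits} quantifies two things that this theorem leaves open. Section~\ref{sec:main} states the improved theorem (Theorem~\ref{thm:main}). Its key lemmata are stated in Appendix~\ref{app:key}, and its proof is in Appendix~\ref{app:main}.

\section{Problem Setting and Main Results in Ariu et al.\ (2021)}\label{sec:setting}

\subsection*{Problem Setting}
There are $k\ge2$ treatments with Bernoulli outcomes and means $\btheta=(\theta^1,\dots,\theta^k)\in[0,1]^k$. Throughout, the best treatment is unique and has label $1$, and $\Delta^d=\theta^1-\theta^d$. Suboptimal treatments may be tied. The experiment has $T$ waves of a fixed size $N\ge1$, and $M=NT$. The symbols $\PP$ and $\E$ refer to the fixed parameter $\btheta$.

We construct the experiment from independent variables $Y^d_i\sim\mathrm{Bernoulli}(\theta^d)$, where $Y^d_i$ is the outcome of the $i$th unit that receives treatment $d$. For a vector of counts $\bm m=(m^1,\dots,m^k)$, let
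\[
r^d=\sum_{i\le m^d}Y^d_i,\qquad x^d=r^d/m^d,\qquad S^d=S^d(m^d)=r^d-\theta^dm^d,
\]
with $x^d=0$ if $m^d=0$. The counts after $t$ waves are $\bm m_t$, and the history is $\cF_t$. A subscript $t$ on a function of the counts means that it is evaluated at $\bm m_t$.

An \emph{algorithm} assigns the $M$ units using past observations and independent randomization. In our converse results, it may update after every unit and may know $\btheta$ and $M$.

\subsection*{Posterior Weighted Policy Regret}
The priors are independent $\mathrm{Beta}(\alpha^d_0,\beta^d_0)$ distributions with any positive parameters. Let $\Pi$ be the posterior at counts $\bm m$, let $\tilde{\btheta}$ be a draw from it, and let $p^d$ be the posterior probability that $\tilde\theta^d$ is the largest coordinate. The objective is\footnote{\citet{Ariu} indexes the posterior by the wave in which it is used, so our $\W(T)$ is their $\W(T+1)$. The shift does not affect the expansions below.}
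\[
\W[\bm m]=\sum_{d\ne1}\Delta^dp^d,\qquad \W(T)=\W[\bm m_T].
\]

\subsection*{Exploration Sampling}
Exploration sampling uses the probabilities $q^d_t\propto p^d_t(1-p^d_t)$ in wave $t+1$. The numbers $n^d_{t+1}$ of units assigned in that wave sum to $N$ and satisfy $\E[n^d_{t+1}\mid\cF_t]=Nq^d_t$. This covers independent assignment of the units as well as unbiased random rounding of $Nq_t^d$.

\subsection*{Main Theorem in Ariu et al.\ (2021)}
With $\dKL$ the Bernoulli Kullback--Leibler divergence, define for $d\ne1$ and $\nu\in(0,1)$
\[
C_d(u,w)=\min_{y}\left[u\,\dKL(\theta^1,y)+w\,\dKL(\theta^d,y)\right],\qquad
\Lambda(\nu)=\max_{\bm w:\,w^1=\nu}\ \min_{d\ne1}C_d(\nu,w^d),
\]
where $\bm w$ ranges over probability vectors. The maximizer $\bm\lambda=\bm\lambda(\nu)$ is unique, and $\Lambda(\cdot)$ has a unique maximizer $\nu^\circ=\nu^\circ(\btheta)$; see Lemma~\ref{lem:alloc}. We write $\Lambda^*=\Lambda(1/2)$ and $\Lambda^\circ=\Lambda(\nu^\circ)$.

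\begin{source}
Suppose that $\theta^1<1$, and let $\bm\lambda=\bm\lambda(1/2)$. Under exploration sampling, almost surely,
\begin{description}
\item[(1)] $m^1_T=M/2+o(M)$;
\item[(2)] $m^d_T=\lambda^dM+o(M)$ for $d\ne1$, and $-\log(1-p^1_T)=\Lambda^*M+o(M)$;
\item[(3)] $-\log\W(T)=\Lambda^*M+o(M)$, and this exponent is maximal among algorithms under which the share of treatment $1$ tends to $1/2$.
\end{description}
\end{source}

\begin{remark}[Related work]
Posterior exponents of this kind go back to \citet{Russo}, and \citet{Shang} obtains them for top-two Thompson sampling in the Gaussian and Bernoulli models. Later work on top-two rules mostly concerns fixed-confidence identification \citep{Jourdan22,Jourdan23}. \citet{Bandy} proves a polynomial convergence rate for the shares of a different top-two rule. The closest quantitative result that we know for Bernoulli outcomes is \citet{Nguyen}. For the rule $\beta$-EB-TCI, it bounds the shortfall of the likelihood ratio statistic from its linear term by $O(\sqrt{M\log M})$ plus a stabilization time, with high probability. Its bounds in expectation require distinct means, forced exploration, or an exploration assumption. Second-order efficiency for \emph{finite} parameter spaces is studied by \citet{Keener} and \citet{Lalley}, from which we take the idea of viewing the log likelihood ratios as a controlled random walk.

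The frequentist expected policy regret is a different objective, and it is not our subject. For the obstacles there, see \citet{Ariu}, \citet{Goldberger}, and \citet{LiWan}.
\end{remark}

\section{Limitations of Theorem~4.1 in Ariu et al.\ (2021)}\label{sec:limits}
We first show that the $o(M)$ term can hide a large loss. We then measure the cost of fixing the share of the best treatment at one half.

\subsection*{Precision of Theorem~4.1}
Every allocation whose shares converge to $\bm\lambda(1/2)$ has exponent $\Lambda^*$. The next result shows that convergence of the shares, however fast, does not give optimality at the next order.

\begin{proposition}\label{prop:static}
Let $k\ge3$, $\btheta\in(0,1)^k$, and $\bm\lambda=\bm\lambda(1/2)$. There is $\zeta>0$ such that non-random counts $m^d=\lambda^dM+O(1)$ with total $M$ satisfy
\[
\E\left[-\log\W[\bm m]\right]=\Lambda^*M-(\zeta+o(1))\sqrt M .
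\]
\end{proposition}

The proof is in Appendix~\ref{app:cons}. Theorem~\ref{thm:main} shows that exploration sampling avoids this loss. It therefore outperforms the static design that knows its limiting shares in advance.

\subsection*{Comments on the Share One Half}
Theorem~4.1~(3) does not cover competitors with other shares for the best treatment. Their exponent can be as large as $\Lambda^\circ$. \citet{Russo} shows that $\Lambda^*\ge\Lambda^\circ/2$, and \citet{Jourdan23} considers refinements for Gaussian outcomes. For Bernoulli outcomes, the exact constant is as follows.

\begin{theorem}[Worst-case efficiency]\label{thm:factor}
For every $k\ge2$, the infimum of $\Lambda^*/\Lambda^\circ$ over all $\btheta$ with a unique best treatment equals
\[
\varrho_k=\min_{z\ge1}\ \frac{1}{2z}\left[1+(k-1)\left(\Big(\frac{k}{k-1}\Big)^{z}-1\right)\right].
\]
\end{theorem}

The proof is in Appendix~\ref{app:factor}. We have $\varrho_k>1/2$ for every $k$. For example, $\varrho_2=(e\log2)/2\approx0.942$, $\varrho_3\approx0.874$, $\varrho_6\approx0.773$, and $\varrho_{10}\approx0.715$. The case $k=2$ is known in another form: $C_2(\nu,1-\nu)$ is the mutual information of a binary channel, and $\varrho_2$ is the worst-case efficiency of the uniform input \citep{Majani,Shulman}.

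\section{Improved Main Theorem}\label{sec:main}
We begin with the constants of the expansion. Given $\nu$ and $\bm\lambda=\bm\lambda(\nu)$, define for $d\ne1$
\begin{gather*}
y_d=\frac{\nu\theta^1+\lambda^d\theta^d}{\nu+\lambda^d},\qquad a_d=\dKL(\theta^d,y_d),\qquad b_d=\dKL(\theta^1,y_d),\\
u_d=\logit\theta^1-\logit y_d,\qquad v_d=\logit\theta^d-\logit y_d,\\
A=\sum_{d\ne1}\frac1{a_d},\qquad \mu_d=\frac1{Aa_d},\qquad \kappa=\sum_{d\ne1}\mu_db_d-\frac1A .
\end{gather*}
We set $u_d=0$ if $\theta^1=1$, and $v_d=0$ if $\theta^d=0$. The weights $\mu_d$ sum to one, and $\kappa=\Lambda'(\nu)$ by Lemma~\ref{lem:alloc}. Let $\gamma_j$ equal $\alpha^j_0$ if $\theta^j=0$, $\beta^j_0$ if $\theta^j=1$, and $1/2$ otherwise. Put
\[
\chi_d=\tfrac32-\gamma_1-\gamma_d,\qquad \chi=\sum_{d\ne1}\mu_d\chi_d .
\]
If $\btheta\in(0,1)^k$, then $\chi_d=\chi=1/2$ for every prior.

The fluctuations are described by the following martingales, which have mean zero and bounded increments:
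\[
S^0_T=\sum_{t=0}^{T-1}\left(n^1_{t+1}-Nq^1_t\right),\qquad
G^d_T=b_dS^0_T+u_dS^1_T+v_dS^d_T,\qquad
G_T=\sum_{d\ne1}\mu_dG^d_T-\frac{S^0_T}{A}.
\]
We write $O_*(1)$ for a sequence of random variables that is bounded in $L^1$ and is $O(\log T)$ almost surely. Constants depend only on $\btheta$, $N$, and the prior. A hat marks a quantity generated by a competing algorithm.

\begin{theorem}[Improved Theorem~4.1 of \citealp{Ariu}]\label{thm:main}
Let $\btheta\in[0,1]^k$ have a unique best treatment, and evaluate the constants at $\nu=1/2$. Exploration sampling has the following properties, for some $K<\infty$.
\begin{description}
\item[(1)] The count of the best treatment satisfies
\[
m^1_T=\frac M2+S^0_T+O_*(1).
\]
\item[(2)] The count of each treatment $d\ne1$ satisfies
\[
m^d_T=\lambda^dM+\frac{G_T-G^d_T+(\chi-\chi_d)\log M}{a_d}+O_*(1).
\]
\item[(3)] The posterior weighted policy regret satisfies
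\[
-\log\W(T)=\Lambda^*M+G_T+\chi\log M+O_*(1),
\]
and $-\log(1-p^1_T)$ has the same expansion. For every $T$ and every algorithm,
\[
\E\big[-\log\hW(T)\big]\le\E\big[-\log\W(T)\big]+\kappa\Big(\E[\hat m^1_T]-\frac M2\Big)+K .
\]
\item[(4)] Let $\W^{\mathrm{hind}}(T)$ be the minimum of $\W[\bm m]$ over all $\bm m$ with total $M$ and $m^1=m^1_T$, computed with knowledge of all outcomes $Y^d_i$. For every $T$,
\[
0\le\E\left[\log\frac{\W(T)}{\W^{\mathrm{hind}}(T)}\right]\le K .
\]
\end{description}
\end{theorem}

In particular, if $\btheta\in(0,1)^k$, then
\[
\E[m^d_T]=\lambda^dM+O(1)\quad\text{for all }d,\qquad \E[-\log\W(T)]=\Lambda^*M+\tfrac12\log M+O(1).
\]
Dividing the expansions by $M$ recovers the limits in Theorem~4.1, without the assumption $\theta^1<1$. The almost sure converse in that theorem follows from the pathwise bound in Lemma~\ref{lem:converse}. We do not identify the $O(1)$ terms, and our constants are not uniform in $\btheta$.

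\begin{corollary}\label{cor:clt}
Under exploration sampling, suppose that $N^{-1}\mathrm{Var}(n^1_{t+1}\mid\cF_t)$ converges almost surely to a constant $\tau^2$. (Independent assignment gives $\tau^2=1/4$.) Then
\[
M^{-1/2}\left(m^1_T-\lambda^1M,\ \dots,\ m^k_T-\lambda^kM,\ -\log\W(T)-\Lambda^*M\right)
\]
converges in distribution to a normal vector. The limit is obtained from the linear forms $S_T^0$, $(G_T-G_T^d)/a_d$, and $G_T$ by substituting independent centered normal variables for $S_T^0$ and $S_T^j$, $1\le j\le k$, with variances $\tau^2$ and $\lambda^j\theta^j(1-\theta^j)$. If a coordinate has limiting variance $\sigma^2>0$, then its ratio to $\sqrt{2\log\log M}$ has upper limit $\sigma$ and lower limit $-\sigma$ almost surely.
\end{corollary}

The term involving $\kappa$ disappears when the share of the best treatment is tuned. As proposed by \citet{Russo}, we tune it by plugging in estimates. Let $\nu_t=\nu^\circ(\bm x_t)$ be the optimal share of the best treatment when the means are $\bm x_t$, with $\nu_t=1/2$ if the largest sample mean is tied. \emph{Tuned exploration sampling} multiplies the weight $p^d_t(1-p^d_t)$ of one treatment with the largest $p^d_t$ by $\nu_t/(1-\nu_t)$, and then normalizes the weights.

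\begin{theorem}[Optimality among all algorithms]\label{thm:tuned}
Let $\btheta\in[0,1]^k$ have a unique best treatment, and evaluate $\chi$ at $\nu=\nu^\circ$. There is $K<\infty$ such that, for every $T$, every algorithm satisfies
\[
\E\big[-\log\hW(T)\big]\le\Lambda^\circ M+\chi\log M+K,
\]
while tuned exploration sampling satisfies
\[
\E\big[-\log\W(T)\big]\ge\Lambda^\circ M+\chi\log M-K .
\]
\end{theorem}

Thus knowledge of $\btheta$ and of the horizon can improve the expected log regret of the tuned rule by at most a constant.

\begin{remark}[Top-two Thompson sampling]
The proofs use the assignment probabilities only through Lemma~\ref{lem:q}. We verify that lemma also for the top-two Thompson sampling rule of \citet{Russo} with parameter $1/2$. Hence Theorem~\ref{thm:main} and Corollary~\ref{cor:clt} hold for that rule too.
\end{remark}

The proofs rest on three lemmata. The first shows that the shares are close to $\bm\lambda$ outside an event of probability $o(1/T)$, so that bad runs do not affect expectations. The second shows that the evidence against the different suboptimal treatments stays balanced to within $O(1)$. The third is a converse that holds for all allocations simultaneously.

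\appendix

\section{Proof of Theorem~\ref{thm:factor}}\label{app:factor}
For $u,w>0$, the minimum in $C_d(u,w)$ is attained at $y=(u\theta^1+w\theta^d)/(u+w)$. With $h$ the binary entropy,
\begin{equation}\label{eq:entropy}
C_d(u,w)=(u+w)h(y)-uh(\theta^1)-wh(\theta^d).
\end{equation}
Hence $C_d$ is homogeneous of degree one, is jointly continuous in $(u,w,\theta^1,\theta^d)\in[0,\infty)^2\times[0,1]^2$, and vanishes when $uw=0$. For $u,w>0$ it is smooth, with positive partial derivatives $b=\dKL(\theta^1,y)$ in $u$ and $a=\dKL(\theta^d,y)$ in $w$.

\begin{lemma}\label{lem:elastic}
Let $\psi(s)=(1+s)\log(1+s)-s$. At $(u,w)=(1,s)$ we have $\psi(s)\le b/a\le1/\psi(1/s)$. Both $C_d(1,s)/\log(1+s)$ and $C_d(s,1)/\log(1+s)$ are nonincreasing in $s>0$.
\end{lemma}

\begin{proof}
The function $g(x)=(x-\theta^d)/(x(1-x))=(1-\theta^d/x)/(1-x)$ is increasing on $(\theta^d,1)$, and $y-\theta^d=\Delta^d/(1+s)$. Therefore
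\[
a=\int_{\theta^d}^yg(x)\,dx\le\frac{g(y)\Delta^d}{1+s},\qquad
b=\int_y^{\theta^1}g(x)\frac{\theta^1-x}{x-\theta^d}\,dx\ge\frac{g(y)\Delta^d}{1+s}\,\psi(s).
\]
This gives $b/a\ge\psi(s)$, and so
\[
\frac{d}{ds}\log C_d(1,s)=\frac{a}{b+sa}\le\frac1{(1+s)\log(1+s)}=\frac d{ds}\log\log(1+s).
\]
Replacing $(\theta^1,\theta^d)$ by $(1-\theta^d,1-\theta^1)$ exchanges the two arguments of $C_d$, which yields the remaining claims.
\end{proof}

The optimality conditions in the next lemma are known \citep{Russo,Garivier}. We give a proof because we need boundary means and smoothness.

\begin{lemma}\label{lem:alloc}
For each $\nu\in(0,1)$, the maximizer $\bm\lambda(\nu)$ is unique and positive, $\nu b_d+\lambda^da_d=C_d(\nu,\lambda^d)=\Lambda(\nu)$ for all $d\ne1$, and $\Lambda'(\nu)=\kappa$. The maximizer $\nu^\circ$ is unique, lies in $[1/(2k),3/4]$, and gives $\kappa=0$. Locally, $\nu^\circ$ is a smooth function of those coordinates of $\btheta$ that lie in $(0,1)$, the others being fixed.
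\end{lemma}

\begin{proof}
Each $C_d(\nu,\cdot)$ is continuous and strictly increasing from $0$. Thus exactly one split of $1-\nu$ equalizes these functions, and any other split lowers one of them. Since all $a_d>0$, the implicit function theorem shows that this split is smooth in $\nu$ and in the interior coordinates of $\btheta$. Differentiating in $\nu$ gives $b_d+a_d(\lambda^d)'=\Lambda'$ and $\sum_{d\ne1}(\lambda^d)'=-1$. Hence $\Lambda'=\kappa=(\Phi-1)/A$, where $\Phi=\sum_{d\ne1}b_d/a_d$.

Let $s_d=\lambda^d/\nu$. The values $C_d(1,s_d)$ coincide, and so do their derivatives $a_ds_d'$. Since $\sum_{d\ne1} s_d=1/\nu-1$, every $s_d'$ is negative. It follows that $y_d'>0$, $b_d'<0$, $a_d'>0$, and $\Phi'<0$.

If $\nu<1/(2k)$, then some $s_d>2$, and $\Phi\ge\psi(2)>1$. If $\nu>3/4$, then $\sum_{d\ne1}s_d<1/3$, and $\Phi\le\sum_{d\ne1}s_d/(\log4-1)<1$. So $\Phi=1$ has a unique root, which lies in the stated interval. It is smooth in the interior coordinates because $\Phi'<0$.
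\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:factor}]
Let $s_d=2\lambda^d(1/2)$, so that $\sum_{d\ne1}s_d=1$. Rescale $\bm\lambda(\nu^\circ)$ to a vector $(u,w_2,\dots,w_k)$ with total $2\Lambda^*/\Lambda^\circ$. Then $C_d(u,w_d)=2\Lambda^*=C_d(1,s_d)$ for all $d\ne1$. With $w=\sum_{d\ne1}w_d$, we must show that $u+w\ge2\varrho_k$.

\textbf{Case 1: $u\le1$.} Put $z=1/u$. Then $C_d(1,zw_d)=zC_d(1,s_d)$, so $zw_d\ge s_d$. Lemma~\ref{lem:elastic} gives $\log(1+zw_d)\ge z\log(1+s_d)$. By convexity of $s\mapsto(1+s)^z$,
\[
u+w\ge\frac1z\Big[1+\sum_{d\ne1}\big((1+s_d)^z-1\big)\Big]\ge2\varrho_k .
\]

\textbf{Case 2: $u>1$.} Here $w_d<s_d$ for all $d$, so $w<1$. Define $z>1$ by $u/w=2^z-1$. Choose $d$ with $w_d\le ws_d$, and put $x=1/s_d\ge1$. Dividing $C_d(1,s_d)\le C_d(u,ws_d)$ by $s_d$ and using Lemma~\ref{lem:elastic}, we obtain
\[
\frac1w\le\frac{C_d((2^z-1)x,1)}{C_d(x,1)}\le\frac{\log(1+(2^z-1)x)}{\log(1+x)}\le z .
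\]
The last step holds because, for $x\ge1$, the convex function $(1+x)^z$ lies above the line through its values at $0$ and $1$. Thus $u+w=2^zw\ge2^z/z$. Convexity also gives $(k-1)((1+\frac1{k-1})^z-1)\le2^z-1$, so $2^z/z\ge2\varrho_k$.

\textbf{Sharpness.} Take $\btheta=(\varepsilon,0,\dots,0)$ with $\varepsilon\to0$. For fixed $u,w>0$, we have $C_d(u,w)/\varepsilon\to u\log(1+w/u)$. By symmetry, $\Lambda^*/\varepsilon\to\frac12\log\frac k{k-1}$. Let $z$ attain $\varrho_k$ and put $s=(k/(k-1))^z-1$. The allocation proportional to $(1,s,\dots,s)$ shows that
\[
\liminf_{\varepsilon\to0}\frac{\Lambda^\circ}{\varepsilon}\ge\frac{z\log\frac k{k-1}}{1+(k-1)s}.
\]
Hence $\limsup_{\varepsilon\to0}\Lambda^*/\Lambda^\circ\le\varrho_k$.
\end{proof}

\section{Key Lemmata}\label{app:key}
We treat the two rules together. For exploration sampling, set $\nu_t=\nu=1/2$. For the tuned rule, set $\nu=\nu^\circ$. We abbreviate $\Lambda=\Lambda(\nu)$.

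The positive constants $c$ and $K$ may change from line to line. Every $o(\cdot)$ term in an estimate on a specified event is bounded by a non-random sequence, uniformly in the time $t$ under consideration. We take $T$ large, which is enough by \eqref{eq:crude} below. Discarding a null set, we assume that $Y^j_i=\theta^j$ for all $i$ whenever $\theta^j\in\{0,1\}$.

For counts $\bm m$ and $d\ne1$, define
\begin{gather*}
\pi^d=\Pi(\tilde\theta^d>\tilde\theta^1),\qquad
Z^d=\min_y\left[m^1\dKL(x^1,y)+m^d\dKL(x^d,y)\right],\\
\ell^d(m)=a_dm+v_dS^d(m),\qquad
L^d[\bm m]=b_dm^1+u_dS^1+\ell^d(m^d),\qquad L[\bm m]=\sum_{d\ne1}\mu_dL^d[\bm m].
\end{gather*}
The statistic $L^d$ is the linearization of $Z^d$. The weights are chosen so that $\mu_da_d=1/A$ for every $d$. Hence, if $\bm m$ has total $M$,
\begin{equation}\label{eq:L}
L[\bm m]=\Lambda M+\kappa(m^1-\nu M)+\sum_{d\ne1}\mu_d\left(u_dS^1+v_dS^d\right).
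\end{equation}
The first two terms sum to $m^1\sum_d\mu_db_d+(M-m^1)/A$. This is at least $\Lambda_0M$, where $\Lambda_0=\min\{\sum_d\mu_db_d,\,1/A\}\in(0,\Lambda]$.

\begin{lemma}[Regularity]\label{lem:regular}
There are $\eps>0$ and $\eta_T\to0$ with the following property. Call a time $t\in[T/2,T]$ \emph{regular} if $|m^d_t/(Nt)-\lambda^d|\le\eta_T$ and $|x^d_t-\theta^d|\le\eta_T$ for all $d$. The event $\cE_T$ that every $t\in[T/2,T]$ is regular satisfies $\PP(\cE_T^c)\le KT^{-1-\eps}$.
\end{lemma}

\begin{lemma}[Balance]\label{lem:balance}
For $d\ne1$, let
\[
X^d_t=Z^d_t-\sum_{j\ne1}\mu_jZ^j_t+(\chi_d-\chi)\log M,\qquad
B^d=\max_{3T/4\le t\le T}\left[\ell^d(m^d_t)-\ell^d(m^d_T)\right].
\]
Then $\E[e^{c|\bm X_t|};\cE_T]\le K$ for all $t\in[3T/4,T]$, and $\E[B^d;\cE_T]\le K$.
\end{lemma}

For the converse, let $\cA_M$ be the event that $|S^j(m)|\le M^{2/3}$ for all $1\le j\le k$ and $m\le M$. Put $J_M=M^{-1}\sum_{j=1}^k\max_{m\le M}S^j(m)^2$. The inequalities of Hoeffding and Doob give
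\begin{equation}\label{eq:AJ}
\PP(\cA_M^c)\le2kMe^{-2M^{1/3}},\qquad \E[J_M]\le k .
\end{equation}

\begin{lemma}[Pathwise converse]\label{lem:converse}
On $\cA_M$, every $\bm m$ with total $M$ satisfies $-\log\W[\bm m]\le\frac23\Lambda_0M$ or
\begin{equation}\label{eq:each}
-\log\W[\bm m]\le L^d[\bm m]+\chi_d\log M+K(1+J_M)\qquad\text{for all }d\ne1 .
\end{equation}
In both cases,
\begin{equation}\label{eq:avg}
-\log\W[\bm m]\le L[\bm m]+\chi\log M+K(1+J_M).
\end{equation}
\end{lemma}

These lemmata are proved in Appendices~\ref{app:regular}, \ref{app:balance}, and \ref{app:converse}.

\section{Auxiliary Results}
We write $\asymp$ for equality up to constant factors. Since $p^d\le\pi^d\le1-p^1$ for $d\ne1$,
\begin{equation}\label{eq:Wpi}
\W[\bm m]\asymp1-p^1\asymp\max_{d\ne1}\pi^d .
\end{equation}
When $m^1,m^d\ge1$, the minimum in $Z^d$ is attained at $\hat y=(r^1+r^d)/(m^1+m^d)$. Evaluating $m^1\dKL(x^1,y_d)+m^d\dKL(x^d,y_d)$ in two ways gives
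\begin{equation}\label{eq:ZL}
Z^d+(m^1+m^d)\dKL(\hat y,y_d)=L^d[\bm m]+m^1\dKL(x^1,\theta^1)+m^d\dKL(x^d,\theta^d).
\end{equation}
We use this together with $\dKL(x,y)\le(x-y)^2/(y(1-y))$. For $\theta^j\in\{0,1\}$, the term $\dKL(x^j,\theta^j)$ is zero.

\begin{lemma}[Beta posteriors]\label{lem:beta}
Let the counts have total at most $M$, where $M\ge2$.
\begin{description}
\item[(1)] Fix $j$ and $y\in(0,1)$, and put $I=m^j\dKL(x^j,y)$ and $\omega=c\,(y(1-y))^K/(m^j+1)$. Both tails $\Pi(\tilde\theta^j>y)$ and $\Pi(\tilde\theta^j<y)$ are at least $\omega e^{-I}$. A tail that does not contain $x^j$ is at most $K(m^j+1)^Ke^{-I}$, and the opposite tail is at least $\omega$.
\item[(2)] If $m^1,m^d\ge1$ and $x^d<x^1$, then $|\log\pi^d+Z^d|\le K\log M$.
\item[(3)] There is $\eta>0$ such that the following holds for each $\delta>0$. If $m^j\ge\delta M$ and $|x^j-\theta^j|\le\eta$ for $j\in\{1,d\}$, then $|\log\pi^d+Z^d+\chi_d\log M|\le K_\delta$.
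\end{description}
\end{lemma}

\begin{proof}
Dropping the index $j$, the posterior density is $Hz^{\alpha_0-1}(1-z)^{\beta_0-1}e^{-m\dKL(x,z)}$. Stirling's formula, in the form $\Gamma(a+i)\asymp(i+1)^{a-1/2}i^ie^{-i}$ for fixed $a>0$ and integers $i\ge0$, gives
\begin{equation}\label{eq:H}
H\asymp(m+1)^{\alpha_0+\beta_0-1/2}(r+1)^{1/2-\alpha_0}(m-r+1)^{1/2-\beta_0}\le (m+1)^K .
\end{equation}
Also $H\ge c$, because the density integrates to one.

(1) Within distance $y(1-y)/(2(m+1))$ of $y$, the density changes by at most a constant factor. So each tail is at least $\omega He^{-I}$. On a tail that does not contain $x$, we have $\dKL(x,z)\ge\dKL(x,y)$, so its mass is at most $KHe^{-I}$. The ratio of the opposite tail to this one is therefore at least $\omega/K$. All claims follow after decreasing $c$.

(2) Let $F(z_1,z_d)=m^1\dKL(x^1,z_1)+m^d\dKL(x^d,z_d)$. At $\hat{\bm y}=(\hat y,\hat y)$, its value is $Z^d$ and its gradient is $(-g,g)$, where $g=m^d(\hat y-x^d)/(\hat y(1-\hat y))>0$. Since $\partial_z^2\dKL(x,z)\ge1$,
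\begin{equation}\label{eq:F}
F(\bm z)\ge Z^d+g(z_d-z_1)+\tfrac12\min\{m^1,m^d\}\,|\bm z-\hat{\bm y}|^2 .
\end{equation}
Integrating over $z_d>z_1$ gives $\pi^d\le KM^Ke^{-Z^d}$. For the reverse bound, apply (1) to $\pi^d\ge\Pi(\tilde\theta^d>\hat y)\,\Pi(\tilde\theta^1<\hat y)$, and note that $\hat y\in[1/M,1-1/M]$.

(3) Here constants may depend on $\delta$. For small $\eta$, \eqref{eq:H} shows that the factor $H$ of treatment $j$ is of order $M^{\gamma_j}$. Moreover, $\hat y$ is bounded away from $0$ and $1$, and $g\asymp M$.

On a small ball of fixed radius around $\hat{\bm y}$, the prior density is of order one. On that ball, Taylor's formula also gives the reverse of \eqref{eq:F} with last term $KM|\bm z-\hat{\bm y}|^2$. In the coordinates $(z_d-z_1,z_1)$, the prior integral of $e^{-F}$ over the part of the ball with $z_d>z_1$ is thus of order $M^{-1}M^{-1/2}e^{-Z^d}$. By \eqref{eq:F}, the rest of $\{z_d>z_1\}$ contributes at most $e^{-Z^d-cM}$. Hence $\pi^d\asymp M^{\gamma_1+\gamma_d-3/2}e^{-Z^d}$.
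\end{proof}

Part (1) with $y=1/2$, combined with \eqref{eq:Wpi}, shows that on every sample path
\begin{equation}\label{eq:crude}
0\le-\log\W[\bm m]\le KM .
\end{equation}

\begin{lemma}[Assignment probabilities]\label{lem:q}
Under either rule, $q^d_t\ge cp^d_t$ for all $d$. If $p^1_t>1/2$, then
\[
\nu_tp^1_t\le q^1_t\le\nu_t,\qquad q^d_t\le K\frac{\pi^d_t}{\max_{j\ne1}\pi^j_t}\quad(d\ne1).
\]
\end{lemma}

\begin{proof}
We omit the time index on $p$ and $q$. By Lemma~\ref{lem:alloc}, the multiplier $\omega=\nu_t/(1-\nu_t)$ is bounded above and away from zero. The first claim follows from $\sum_jp^j(1-p^j)\le2(1-p^d)$.

If $p^1>1/2$, treatment $1$ has weight $\omega p^1(1-p^1)$. The other weights sum to a number between $p^1(1-p^1)$ and $1-p^1$. This gives the bounds on $q^1$, and also $q^d\le2p^d/(1-p^1)$. Now use $p^d\le\pi^d$ and $1-p^1\ge\max_j\pi^j$.
\end{proof}

Top-two Thompson sampling has $q^d=\frac12p^d(1+\sum_{j\ne d}p^j/(1-p^j))\ge p^d/2$. If $p^1>1/2$, then $1-p^j\ge p^1\ge1-p^1$ for $j\ne1$. Hence $q^1\le1/2$ and $q^d\le p^d/(1-p^1)$, so Lemma~\ref{lem:q} holds for this rule with $\nu_t=1/2$.

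At a regular time $t$, continuity of \eqref{eq:entropy} and Lemmata~\ref{lem:alloc}, \ref{lem:beta}, and \ref{lem:q} give
\begin{equation}\label{eq:reg}
Z^d_t=\Lambda Nt+o(T),\qquad 1-p^1_t\le e^{-cT},\qquad |q^1_t-\nu|\le e^{-cT}+|\nu_t-\nu|=o(1).
\end{equation}

\section{Proof of Theorems~\ref{thm:main} and \ref{thm:tuned}}\label{app:main}

\subsection{Proof of the Expansions}
Let $D^d=m^d_T-\lambda^dM$, $\bm D=(D^1,\dots,D^k)$, and $\bm S_t=(S^1_t,\dots,S^k_t)$. Note that $\E|\bm S_t|^2\le Nt$.

\textbf{Step 1: The count of the best treatment.} We have
\[
D^1=S^0_T+N\sum_{t<T}(q^1_t-\nu).
\]
Apply Lemma~\ref{lem:regular} and \eqref{eq:reg} with horizon $t$. Under exploration sampling, they give $\E|q^1_t-1/2|\le K(t+1)^{-1-\eps}$. Therefore $\sup_T|D^1-S^0_T|$ is integrable, which proves Theorem~\ref{thm:main}~(1).

Under the tuned rule, Lemma~\ref{lem:alloc} gives $|\nu_t-\nu|\le K|\bm S_t|/t$ on $\cE_t$ for large $t$. So $\E(q^1_t-\nu)^2\le K/(t+1)$ under either rule, and Minkowski's inequality yields
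\begin{equation}\label{eq:D1}
\E(D^1)^2\le KM .
\end{equation}

\textbf{Step 2: Linearization on $\cE_T$.} Let $\tilde G^d$ and $\tilde G$ be $G^d_T$ and $G_T$ with $D^1$ in place of $S^0_T$. Since $\sum_{d\ne1}D^d=-D^1$,
\[
L^d[\bm m_T]=\Lambda M+a_dD^d+\tilde G^d,\qquad L[\bm m_T]=\Lambda M+\tilde G .
\]
Put $Q=(|\bm S_T|^2+|\bm D|^2)/M$. On $\cE_T$, both $|x^j_T-\theta^j|$ and $|\hat y-y_d|$ are at most $K(|\bm S_T|+|\bm D|)/M$. Thus \eqref{eq:ZL} gives
\begin{equation}\label{eq:lin}
\left|Z^d_T-L^d[\bm m_T]\right|\le KQ .
\end{equation}
By \eqref{eq:Wpi} and Lemma~\ref{lem:beta}~(3),
\begin{equation}\label{eq:min}
\Big|-\log\W(T)-\min_{d\ne1}\left(Z^d_T+\chi_d\log M\right)\Big|\le K .
\end{equation}
Combining these with the definition of $\bm X_T$, we obtain on $\cE_T$
\begin{align}
\big|a_dD^d-\tilde G+\tilde G^d-(\chi-\chi_d)\log M\big|&\le|\bm X_T|+KQ,\label{eq:exp1}\\
\big|-\log\W(T)-\Lambda M-\tilde G-\chi\log M\big|&\le|\bm X_T|+KQ+K.\label{eq:exp2}
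\end{align}

\textbf{Step 3: The remainders.} On $\cE_T$ we have $|\bm D|=o(M)$ and $|\bm S_T|\le M$, so $Q\le|\bm S_T|+o(1)|\bm D|$. Insert this into \eqref{eq:exp1} and absorb the term $o(1)|\bm D|$. The result is
\[
|\bm D|\le K\left(|D^1|+|\bm S_T|+\log M+|\bm X_T|\right).
\]
Since $|\bm X_T|\le KM$, it follows that
\[
Q\le KR_T,\qquad\text{where}\quad R_T=1+|\bm X_T|+\frac{|\bm S_T|^2+(D^1)^2}{M}.
\]
By Lemma~\ref{lem:balance} and \eqref{eq:D1}, $\E[R_T;\cE_T]\le K$. Outside $\cE_T$, the left sides of \eqref{eq:exp1} and \eqref{eq:exp2} are at most $KM$, and $M\,\PP(\cE_T^c)\to0$. Hence both left sides are bounded in $L^1$.

Consider exploration sampling. By the Borel--Cantelli lemma, almost surely $\cE_T$ holds for all large $T$ and $|\bm X_T|=O(\log T)$. Azuma's inequality and Step~1 give $|\bm S_T|^2+(D^1)^2=O(M\log T)$ almost surely. So both left sides are $O_*(1)$. By Step~1, replacing $\tilde G^d$ and $\tilde G$ by $G^d_T$ and $G_T$ costs $O_*(1)$. With \eqref{eq:Wpi}, this proves the expansions in Theorem~\ref{thm:main}~(2) and (3).

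For the tuned rule, the coefficient of $D^1$ in $\tilde G$ is $\kappa=0$. Thus $\E[\tilde G]=0$, and \eqref{eq:exp2} gives the second inequality of Theorem~\ref{thm:tuned}. \qed

\subsection{Proof of the Optimality Statements}
\textbf{Competing algorithms.} Under any algorithm, $S^j(\hat m^j_T)$ is the terminal value of a martingale with $M$ steps, so it has mean zero. Take expectations in \eqref{eq:avg}. By \eqref{eq:AJ}, \eqref{eq:crude}, and $|L[\bm m]|\le KM$, the event $\cA_M^c$ contributes $o(1)$. Using \eqref{eq:L}, we get
\[
\E\big[-\log\hW(T)\big]\le\Lambda M+\kappa\left(\E[\hat m^1_T]-\nu M\right)+\chi\log M+K .
\]
With $\nu=1/2$ and $\E[G_T]=0$, this completes Theorem~\ref{thm:main}~(3). With $\nu=\nu^\circ$, it completes Theorem~\ref{thm:tuned}.

\textbf{Hindsight.} Work on $\cE_T\cap\cA_M$, and let $\bm m$ attain $\W^{\mathrm{hind}}(T)$. Since $-\log\W[\bm m]\ge-\log\W(T)=\Lambda M+o(M)$, the alternative \eqref{eq:each} must hold. The vectors $\bm m$ and $\bm m_T$ have the same total and the same first coordinate. So some $d\ne1$ has $m^d\le m^d_T$, and
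\[
L^d[\bm m]-L^d[\bm m_T]=\ell^d(m^d)-\ell^d(m^d_T).
\]
If $m^d<m^d_{\lceil3T/4\rceil}$, this difference is at most $-a_d\lambda^dM/5+KM^{2/3}<0$. Otherwise $m^d$ is within $N$ of some $m^d_t$ with $t\in[3T/4,T]$, and the difference is at most $B^d+K$.

Next, \eqref{eq:lin} and \eqref{eq:min} give $L^d[\bm m_T]+\chi_d\log M\le-\log\W(T)+KR_T$. Hence
\[
0\le\log\frac{\W(T)}{\W^{\mathrm{hind}}(T)}\le\sum_{j\ne1}B^j+K(R_T+J_M).
\]
The right side has bounded expectation on $\cE_T$. The complement of $\cE_T\cap\cA_M$ contributes $o(1)$ by \eqref{eq:crude}. This proves Theorem~\ref{thm:main}~(4). \qed

\subsection{Proof of Corollary~\ref{cor:clt} and Proposition~\ref{prop:static}}\label{app:cons}
We use two standard facts about a mean-zero martingale with bounded increments whose predictable variation, divided by $M$, converges almost surely to a constant $\sigma^2$. After division by $\sqrt M$, it converges in distribution to $\mathcal N(0,\sigma^2)$ \citep[Corollary~3.1]{Hall}. If $\sigma>0$, its ratio to $\sqrt{2M\log\log M}$ has upper limit $\sigma$ almost surely \citep{Stout}.

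\begin{proof}[Proof of Corollary~\ref{cor:clt}]
Given the past and the assignments of a wave, the increments of $S^1,\dots,S^k$ are independent and centered. So the martingales $S^0,\dots,S^k$ are orthogonal. For $j\ge1$, the predictable variation of $S^j$ is $\theta^j(1-\theta^j)N\sum_{t<T}q^j_t$. Almost surely, $N\sum_{t<T}q^j_t=m^j_T+o(M)=\lambda^jM+o(M)$. The predictable variation of $S^0$ is $\tau^2M+o(M)$. Apply the two facts to linear combinations of $S^0,\dots,S^k$, and use Theorem~\ref{thm:main} and the Cram\'er--Wold device.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:static}]
On $\cA_M$, the arguments for \eqref{eq:lin} and \eqref{eq:min} apply to the given counts. They yield
\[
\Big|-\log\W[\bm m]-\Lambda^*M-\tfrac12\log M-\min_{d\ne1}\left(u_dS^1+v_dS^d\right)\Big|\le K(1+J_M).
\]
The complement of $\cA_M$ is negligible by \eqref{eq:AJ} and \eqref{eq:crude}. The vector $M^{-1/2}(u_dS^1+v_dS^d)_{d\ne1}$ is bounded in $L^2$ and converges in distribution to a centered normal vector $(\xi_d)_{d\ne1}$. The claim follows with $\zeta=-\E\min_d\xi_d\ge\frac12\E|\xi_2-\xi_3|$. This is positive because $v_2\ne0$ and $\theta^2\in(0,1)$.
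\end{proof}

\section{Proof of Lemma~\ref{lem:regular}}\label{app:regular}
The main danger is that the best treatment is neglected after a poor start. As in the analysis of Thompson sampling by \citet{Agrawal}, we control this through its posterior mass above a separating level. Step~4 follows the over-allocation argument of \citet{Russo}.

\textbf{Step 1: A likely event.} Fix $y_0$ strictly between $\max_{d\ne1}\theta^d$ and $\theta^1$. Suppose first that $\theta^1<1$. The function $\dKL(x,\theta^1)-\dKL(x,y_0)$ is affine and decreasing in $x$. So for $x\le y_0$,
\[
\dKL(x,\theta^1)\ge\dKL(x,y_0)+\dKL(y_0,\theta^1)\ge\varsigma\,\dKL(x,y_0),\qquad
\varsigma=1+\frac{\dKL(y_0,\theta^1)}{\dKL(0,y_0)}>1 .
\]
Choose $\eps\in(0,1/7)$ with $\varsigma(1-7\eps)\ge1+3\eps$. If $\theta^1=1$, take $\eps=1/8$.

Let $\bar Y^d_m$ be the mean of $Y^d_1,\dots,Y^d_m$, and let $\Sigma^d_{s,t}=N\sum_{s\le i<t}q^d_i$. Consider the following events.
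\begin{description}
\item[(a)] $|m^d_t-m^d_s-\Sigma^d_{s,t}|\le\Sigma^d_{s,t}/\log T+\log^3T$ for all $d$ and $0\le s\le t\le T$.
\item[(b)] $|\bar Y^d_m-\theta^d|\le1/\log T$ for all $d$ and $T^\eps\le m\le M$.
\item[(c)] For each $1\le m\le T^{2\eps}$, either $\bar Y^1_m\ge y_0$ or $m\,\dKL(\bar Y^1_m,y_0)\le(1-7\eps)\log T$.
\end{description}
For $z=\pm1/(N\log T)$ and $0\le n\le N$, we have $e^{zn}\le1+(z+z^2N)n$. Thus $\exp\{z(m^d_t-m^d_s)-(z+z^2N)\Sigma^d_{s,t}\}$ is a supermartingale in $t$. By Markov's inequality and a union bound, (a) fails with probability at most $KT^2e^{-(\log T)^2/N}$.

By Hoeffding's inequality, (b) fails with probability at most $2kM\exp(-2T^\eps/\log^2T)$. By Chernoff's bound, (c) fails with probability at most $T^{2\eps}T^{-\varsigma(1-7\eps)}\le T^{-1-\eps}$, and it cannot fail when $\theta^1=1$. From now on we assume (a)--(c), and the argument is deterministic.

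\textbf{Step 2: The best treatment receives $T^{2\eps}$ observations.} Let $U_t=\{d:m^d_t<T^{2\eps}\}$. The times at which a given $d$ belongs to $U_t$ form an initial interval. Applying (a) to that interval gives
\begin{equation}\label{eq:budget}
\sum_{t<T}\sum_{d\in U_t}q^d_t\le KT^{2\eps}.
\end{equation}
Suppose that $1\in U_t$. By (c) and Lemma~\ref{lem:beta}~(1), $\Pi(\tilde\theta^1>y_0)\ge T^{-1+4\eps}$. By (b) and the same lemma, $\Pi(\tilde\theta^d>y_0)=o(1)$ for $d\notin U_t$. If $\tilde\theta^1>y_0$ and all coordinates outside $U_t$ are below $y_0$, then the largest coordinate is in $U_t$. Posterior independence therefore gives $\sum_{d\in U_t}p^d_t\ge\frac12T^{-1+4\eps}$. By Lemma~\ref{lem:q} and \eqref{eq:budget}, at most $KT^{1-2\eps}$ times $t<T$ have $1\in U_t$.

\textbf{Step 3: Every treatment receives $T^\eps$ observations.} Suppose that $1\notin U_t$ and that $m^j_t<T^\eps$ for some $j$. For $d\notin U_t\cup\{1\}$, (b) and Lemma~\ref{lem:beta}~(1) give
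\[
\pi^d_t\le\Pi(\tilde\theta^d>y_0)+\Pi(\tilde\theta^1<y_0)\le\exp(-cT^{2\eps}).
\]
Now apply Lemma~\ref{lem:beta}~(1) at $y=1-1/M$. Either $x^1_t\le y$, or else $x^1_t=1$ and $m^1_t\dKL(1,y)\le2$. In both cases $\Pi(\tilde\theta^1<y)\ge M^{-K}$. Since $\dKL(x^j_t,y)\le\log M$, we obtain
\[
\pi^j_t\ge\exp(-KT^\eps\log T).
\]
If $p^1_t\le1/2$, then $\sum_{d\in U_t}p^d_t\ge1/4$. If $p^1_t>1/2$, Lemma~\ref{lem:q} gives $q^1_t\le3/4$, and $q^d_t\le K\pi^d_t/\pi^j_t=o(1)$ for $d\notin U_t\cup\{1\}$. In either case $\sum_{d\in U_t}q^d_t\ge c$. By \eqref{eq:budget}, there are at most $KT^{2\eps}$ such times.

Counts are nondecreasing, so all of them are at least $T^\eps$ for $t\ge T^{1-\eps}$.

\textbf{Step 4: The shares.} For $T^{1-\eps}\le t\le T$, (b) gives $\bm x_t=\btheta+o(1)$. Hence $\nu_t=\nu+o(1)$, and Lemma~\ref{lem:beta}~(1) at $y_0$ gives $p^1_t=1-o(1)$. Lemma~\ref{lem:q} and (a) now yield $m^1_t=\nu Nt+o(T)$ for all $t\le T$.

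Fix $\eta\in(0,1/2)$ and $d\ne1$. Suppose that $s\in[\eta T,T]$ and $m^d_s\ge(\lambda^d+\eta)Ns$. Then some $j\ne1$ has $m^j_s\le\lambda^jNs$. By uniform continuity of \eqref{eq:entropy},
\[
Z^d_s-Z^j_s\ge Ns\left(C_d(\nu,\lambda^d+\eta)-\Lambda-o(1)\right).
\]
Lemma~\ref{lem:beta}~(2) and Lemma~\ref{lem:q} imply that $q^d_s\le e^{-c_\eta T}$ for some $c_\eta>0$.

Given $t\in[T/2,T]$, let $s\le t$ be the last time at which $s<\eta T$ or $m^d_s<(\lambda^d+\eta)Ns$. Then $m^d_s\le\lambda^dNt+\eta M$ and $\Sigma^d_{s,t}\le N+Me^{-c_\eta T}$. By (a),
\[
m^d_t\le\lambda^dNt+\eta M+o(T).
\]
The counts sum to $Nt$, so also $m^d_t\ge\lambda^dNt-k\eta M-o(T)$. These bounds hold for each fixed $\eta$ once $T$ exceeds a non-random threshold. A sufficiently slowly decreasing sequence $\eta_T$ therefore has the required property. \qed

\section{Proof of Lemma~\ref{lem:balance}}\label{app:balance}
We show that a norm of $\bm X_t$ has negative drift when it is large. The passage from drift to exponential moments follows \citet{Hajek}.

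\textbf{Step 1: Increments at a regular time.} By \eqref{eq:entropy}, applied to the sample means, $Z^d$ is a function of the numbers of successes and failures of the treatments $j\in\{1,d\}$. Its partial derivatives in these numbers are $\log(x^j/\hat y)$ and $\log((1-x^j)/(1-\hat y))$. If $\theta^j\in\{0,1\}$, one of the two numbers stays at zero, and only the other derivative is needed.

Let $t$ be regular. Along the segment joining the states at $t$ and $t+1$, these derivatives are within $o(1)$ of $\log(\theta^j/y_d)$ and $\log((1-\theta^j)/(1-y_d))$. Thus $Z^d_{t+1}-Z^d_t$ is bounded. By \eqref{eq:reg}, its conditional mean is
\[
N\left(b_dq^1_t+a_dq^d_t\right)+o(1)=N\Lambda+Na_d(q^d_t-\lambda^d)+o(1).
\]
Moreover, $\sum_{j\ne1}\mu_ja_j(q^j_t-\lambda^j)=(\nu-q^1_t)/A=o(1)$. Hence
\begin{equation}\label{eq:drift}
|\bm X_{t+1}-\bm X_t|\le K,\qquad \E\left[X^d_{t+1}-X^d_t\mid\cF_t\right]=Na_d(q^d_t-\lambda^d)+o(1).
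\end{equation}

\textbf{Step 2: Negative drift.} Let $V_t=(\sum_{d\ne1}(X^d_t)^2/a_d)^{1/2}$, so that $V_t\asymp|\bm X_t|$. Put $\xi^d=X^d_t-\min_jX^j_t\ge0$. Since $\sum_d\mu_dX^d_t=0$, we have $\max_d\xi^d\ge\max_d|X^d_t|\ge cV_t$.

At a regular time, Lemma~\ref{lem:beta}~(3) and Lemma~\ref{lem:q} give $q^d_t\le Ke^{-\xi^d}$. Therefore
\[
\sum_{d\ne1}X^d_t(q^d_t-\lambda^d)=\sum_{d\ne1}\xi^dq^d_t-\sum_{d\ne1}\xi^d\lambda^d+(\nu-q^1_t)\min_jX^j_t\le K-cV_t .
\]
Together with \eqref{eq:drift}, this gives $\E[V_{t+1}^2\mid\cF_t]\le V_t^2-cV_t+K$. By Jensen's inequality, $\E[V_{t+1}\mid\cF_t]\le V_t-c$ whenever $t$ is regular and $V_t$ exceeds a fixed constant.

\textbf{Step 3: Exponential moments.} At regular times, the increments of $V_t$ are bounded. Using $e^x\le1+x+x^2$ for $|x|\le1$, we find constants $z>0$ and $\rho\in(0,1)$ such that, at every regular time,
\[
\E\left[e^{zV_{t+1}}\mid\cF_t\right]\le\rho\,e^{zV_t}+K .
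\]
Let $t_0=\lceil T/2\rceil$, and let $I_t$ be the indicator that all times in $[t_0,t]$ are regular. It is $\cF_t$-measurable and nonincreasing, so
\[
\E\left[e^{zV_{t+1}}I_{t+1}\right]\le\rho\,\E\left[e^{zV_t}I_t\right]+K .
\]
By \eqref{eq:reg}, $V_{t_0}=o(T)$ when $I_{t_0}=1$. For $t\ge3T/4$, iteration gives $\E[e^{zV_t}I_t]\le\rho^{T/4-1}e^{o(T)}+K/(1-\rho)$, which is bounded. Since $I_t=1$ on $\cE_T$, the first claim follows.

\textbf{Step 4: The bound on $B^d$.} Let $P_t=\ell^d(m^d_t)-X^d_t$. The increment of $\ell^d(m^d_t)$ has conditional mean $Na_dq^d_t$. By \eqref{eq:drift}, at regular times $P_t$ has bounded increments with conditional mean $Na_d\lambda^d+o(1)\ge2c_1$, for a constant $c_1>0$.

Apply Azuma's inequality to the centered increments multiplied by $I_t$. For $s\in[3T/4,T]$, it gives
\[
\PP\big(P_T-P_s\le c_1(T-s),\ \cE_T\big)\le e^{-c(T-s)} .
\]
By Step~3,
\[
\PP\big(|X^d_s|+|X^d_T|\ge c_1(T-s),\ \cE_T\big)\le Ke^{-c(T-s)} .
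\]
On $\cE_T$ and outside these two events, $\ell^d(m^d_s)\le\ell^d(m^d_T)$. On every path, $\ell^d(m^d_s)-\ell^d(m^d_T)\le K(T-s)$. Hence $\E[B^d;\cE_T]\le K\sum_{i\ge1}ie^{-ci}$, which is finite. \qed

\section{Proof of Lemma~\ref{lem:converse}}\label{app:converse}
For each treatment $i$, choose $z_i\in(0,1)$ with $\dKL(\theta^i,z_i)\le\Lambda_0/4$. Then choose $\delta>0$ such that $\delta\,\dKL(x,z_i)\le\Lambda_0/4$ for all $i$ and all $x\in[0,1]$. We work on $\cA_M$.

\textbf{Case 1: Some count $m^j$ is below $\delta M$.} Choose $d\ne1$ and $i$ such that $\{i,j\}=\{1,d\}$. By \eqref{eq:Wpi} and Lemma~\ref{lem:beta}~(1) at $y=z_i$,
\[
-\log\W[\bm m]\le m^i\dKL(x^i,z_i)+m^j\dKL(x^j,z_i)+K\log M .
\]
Either $m^i\le M^{3/4}$ or $|x^i-\theta^i|\le M^{-1/12}$, so the first term is at most $\Lambda_0M/4+o(M)$. The second term is at most $\Lambda_0M/4$. Thus $-\log\W[\bm m]\le\frac23\Lambda_0M$. By \eqref{eq:L}, $L[\bm m]\ge\Lambda_0M-KM^{2/3}$, and \eqref{eq:avg} follows.

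\textbf{Case 2: All counts are at least $\delta M$.} Now $|x^j-\theta^j|\le M^{-1/3}/\delta$ for all $j$. By \eqref{eq:Wpi} and Lemma~\ref{lem:beta}~(3), for every $d\ne1$,
\[
-\log\W[\bm m]\le Z^d+\chi_d\log M+K .
\]
Also $m^j\dKL(x^j,\theta^j)\le K(S^j)^2/m^j\le KJ_M$, so \eqref{eq:ZL} gives $Z^d\le L^d[\bm m]+KJ_M$. This proves \eqref{eq:each}. Averaging it with the weights $\mu_d$ gives \eqref{eq:avg}. \qed

\end{document}
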